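# Training Misspecified Energy-Based Models with Variational Functions of Optimal Size

Claude

*Autonomous unpublished manuscript*

## Abstract

The $f$-EBM objective of Yu et al. (2020) is guaranteed to equal an $f$-divergence when its variational function can represent the log-density of the data. For a misspecified model, this asks more of the variational function than of the energy. We determine how much more is needed. Consider log-linear energies that satisfy a moment condition, and arbitrary data within squared Hellinger distance $\epsilon$ of the model. If the variational function is a polynomial of even degree $k$ in the features of the energy, the excess divergence is $O(\epsilon^{2-1/k})$, with a dimension-free constant. The exponent is sharp, and odd degrees add nothing. For the $d$-dimensional Gaussian location model, no linear variational class satisfying the moment condition does better until its dimension reaches order $d^{k+2}$, the size of the next even degree. A single Jensen–Shannon or reverse KL fit attains the bound for a whole family of divergences, including squared Hellinger. Training with squared Hellinger itself can fail at every degree.

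## 1. Introduction

Energy-based models (EBMs) specify a density up to normalization and are usually fitted by approximate maximum likelihood (Hinton, 2002). Yu et al. (2020) showed how to fit them with other $f$-divergences. Their method, $f$-EBM, pairs the energy $E_\theta$ with a second unnormalized log-density $H$, the variational function, and treats $\exp(H+E_\theta)$ as a density ratio. All divergences have the same minimizer when the model is correct, so the choice of $f$ matters when the energy cannot represent the data. The theory then requires $H$ to represent the data exactly, although the image experiments of that paper give $H$ and $E_\theta$ the same architecture.

This raises a quantitative question: *how much larger than the energy must the variational function be for $f$-EBM to minimize a divergence?* Approximation theory does not answer it, because the density ratio of arbitrary data need not be close to any fixed finite-dimensional class.

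We answer the question for log-linear energies with $d$ features. We assume nothing about the data except that they lie within squared Hellinger distance $\epsilon$ of the model. Let the *excess* be the divergence of the learned model minus that of the best model. When the best divergence is of order $\epsilon$, an excess of $o(\epsilon)$ means that it is attained with leading constant one. For Gaussian location models in high dimension, the smallest worst-case excess is as follows.

| Dimension $d^{\,b}$ of the variational class | $1<b<2$ | $2\le b<4$ | $4\le b<6$ | $k\le b<k+2$, $k$ even |
|---|---|---|---|---|
| Excess, up to constants | $1$ | $\epsilon^{3/2}$ | $\epsilon^{7/4}$ | $\epsilon^{2-1/k}$ |

The upper bounds are attained by polynomials in the features, with no penalty, clipping or knowledge of $\epsilon$. They hold for every exponential family that satisfies a moment condition, and with finitely many samples. The lower bounds cover every linear class that satisfies the same condition.

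The variational bound on the divergence need not be accurate in this regime. It can be zero when the true divergence is of order $\epsilon$. We show that its *gradient* is accurate, because the optimality conditions of the variational function limit how far outliers can pull the model.

## 2. Preliminaries

### 2.1 Target and Training Divergences

We write $Pu=\int u\,dP$ and $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Generators are convex and normalized by $f(1)=f'(1)=0$ and $f''(1)=1$. If $P=rQ+P^\perp$ is the Lebesgue decomposition, then
$$D_f(P\|Q)=Qf(r)+f'(\infty)P^\perp(\mathcal X).$$
We distinguish the divergence that judges the result from the divergence used in training.

**Definition 1.** A *target generator* $f$ is finite and continuous on $[0,\infty)$, is $C^3$ on $(0,\infty)$, and satisfies $r^2f''(r)\le C(1+\sqrt r)$.

Examples are squared Hellinger, Jensen–Shannon, triangular discrimination and the $\alpha$-divergences with $0<\alpha\le1/2$. A target generator has $0<f'(\infty)<\infty$ and $f(r)\asymp(\sqrt r-1)^2$, so $D_f\asymp h^2$. We put $\beta(r)=rf'(r)-f(r)$, with $\beta(0)=-f(0)$.

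For a generator $g$, let $A(t)=g'(e^t)$ and $B(t)=g^*(g'(e^t))$, as in Yu et al. (2020). Then $A(0)=B(0)=0$, $A'(0)=B'(0)=1$ and $B'(t)=e^tA'(t)$.

**Definition 2.** A *training generator* $g$ is $C^4$ on $(0,\infty)$ and has $A''<0$, $B''\ge0$ and $B'$ bounded.

Jensen–Shannon qualifies, with $B(t)=2\log\frac{1+e^t}2$ and $A(t)=2t-B(t)$. So does reverse KL, with $A(t)=1-e^{-t}$ and $B(t)=t$.

### 2.2 Log-Linear Energy-Based Models

Let $E_\theta=-\langle\theta,\phi\rangle$, where $\phi:\mathcal X\to\mathbb R^d$ and $1,\phi_1,\dots,\phi_d$ are linearly independent. Let $Q_\theta$ have density $q_\theta=e^{-E_\theta}/Z_\theta$ with respect to a base measure, and let $\Sigma_\theta=\mathrm{Cov}_{Q_\theta}(\phi)$. We assume that $\Omega=\{\theta:Z_\theta<\infty\}$ is open, and that the parameter set $\Theta$ is convex and relatively closed in $\Omega$.

A data distribution $P$ is *$\epsilon$-close* to $\Theta$ if $h^2(P,Q_\theta)\le\epsilon$ for some $\theta\in\Theta$. It need not have a density or any moments. The excess of a parameter is
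$$\mathcal R_f(\theta)=D_f(P\|Q_\theta)-\inf_{\theta'\in\Theta}D_f(P\|Q_{\theta'}).$$

### 2.3 $f$-EBM with a Restricted Variational Class

A *variational class* $\mathcal H$ is a linear space of functions, of finite dimension $N$, that contains $1,\phi_1,\dots,\phi_d$. The main example is $\mathcal P_k$, the polynomials of degree at most $k$ in $\phi$, for which $N\le\binom{d+k}k$.

As $H$ ranges over $\mathcal H$, so does $u=H+E_\theta$. Given a population or empirical distribution $M$, $f$-EBM with generator $g$ therefore minimizes
$$\Phi_M(\theta)=\sup_{u\in\mathcal H}V(\theta,u),\qquad V(\theta,u)=MA(u)-Q_\theta B(u).$$
For a training generator, the inner problem is concave. We treat expectations under the model as exact.

**Assumption 1.** For every $\theta\in\Theta$ and every nonzero $u\in\mathcal H$,
$$0<\|u\|_{L^4(Q_\theta)}\le K\|u\|_{L^2(Q_\theta)}<\infty .$$

Section 6 gives models for which $K$ does not depend on the dimension. Throughout, $c$ and $C$ are positive constants that depend only on $f,g,k,K$. The threshold $c_0>0$ depends only on $g,k,K$.

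## 3. Method

### 3.1 Challenges of Restricting the Variational Function

#### 3.1.1 Challenges of a Matched Class

Suppose that $\mathcal H=\mathcal P_1$, so that $H$ and $E_\theta$ have the same form. Since $A(t)\le t\le B(t)$, any $\theta$ with $Q_\theta\phi=P\phi$ has $\Phi_P(\theta)=0$ and is a minimizer. Thus $f$-EBM returns the maximum likelihood fit, which a small amount of distant mass can move arbitrarily far. This effect is known (Broniatowski, 2014; Liu et al., 2017; Gao et al., 2019).

#### 3.1.2 Challenges of Training with the Target Divergence

One might raise the degree and take $g=f$. This already fails for the quadratic energy and Gaussian mixture data studied by Yu et al. (2020).

**Theorem 1.** *Let the model be all univariate Gaussians, let $P$ be a finite Gaussian mixture, and let $\mathcal H=\mathcal P_k$ for any $k\ge1$. Let $g$ generate an $\alpha$-divergence with $0<\alpha<1$, for example squared Hellinger. Then the unique minimizer $\hat\theta$ of $\Phi_P$ is the maximum likelihood fit. For every $\epsilon>0$, there are $\epsilon$-close mixtures for which $h^2(P,Q_{\hat\theta})$ is arbitrarily near its maximum value $2$.*

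*Proof.* See Appendix A. ∎

The cause is the exponential growth of $B$, which Definition 2 excludes. From now on, $g$ is a training generator.

### 3.2 Polynomial $f$-EBM

In Theorems 2–4, $k\ge2$ is even, $\mathcal H\supseteq\mathcal P_k$ and $0<\epsilon\le c_0$. The measure $M$ is the empirical distribution of $n\ge N^2/\epsilon$ independent samples from $P$. We also allow $M=P$, in which case $n=\infty$ and the statements are deterministic.

The first result concerns a single model distribution, so it does not require a log-linear energy.

**Theorem 2.** *Let $Q$ be a distribution for which the inequality of Assumption 1 holds. Let $P=rQ+P^\perp$ satisfy $h^2(P,Q)\le\epsilon$. With probability at least $0.99$, the function $u\mapsto MA(u)-QB(u)$ has a unique maximizer $u$ in $\mathcal H$, and for every target generator and every linear combination $y$ of the features,*
$$\big|\mathrm{Cov}_Q(B(u),y)-\mathrm{Cov}_Q(\beta(r),y)\big|\le C\Big(\epsilon^{1-\frac1{2k}}+\sqrt{d/n}\Big)\sqrt{\mathrm{Var}_Q(y)} .$$

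*Proof.* See Appendix B. ∎

To interpret this, take any smooth energy, set $Q=Q_\theta$ and $\phi=-\nabla_\theta E_\theta$, and freeze $H=u-E_\theta$. When one may differentiate under the integral, the gradient of $D_f$ is $-\mathrm{Cov}_Q(\beta(r),\phi)$, which can be of order $\sqrt\epsilon$. The $f$-EBM gradient (Yu et al., 2020, Theorem 3) is
$$Q[B'(u)\phi]-M[A'(u)\phi]-\mathrm{Cov}_Q(B(u),\phi).$$
For empirical $M$, the first two terms cancel at the maximizer. Theorem 2 thus bounds the error of this gradient.

For log-linear energies, the gradient bound gives our main upper bound.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) If $P$ is $\epsilon$-close to $\Theta$, then with probability at least $0.99$, $\Phi_M$ attains its minimum on $\Theta$, and every minimizer $\hat\theta$ satisfies*
$$D_f(P\|Q_{\hat\theta})\le\inf_{\theta\in\Theta}D_f(P\|Q_\theta)+C\Big(\epsilon^{2-1/k}+\frac dn\Big)\tag{1}$$
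*simultaneously for all target generators $f$.*

*(b) If $P$ is $\epsilon$-close to an arbitrary subset $\Theta'\subseteq\Theta$, then with probability at least $0.99$, every minimizer of $\Phi_M$ on $\Theta'$ has excess at most $C(\epsilon^{3/2-1/(2k)}+\sqrt{\epsilon d/n})$ relative to $\Theta'$.*

*Proof.* See Appendix C. ∎

Part (b) retains the leading constant one for sparse, low-rank and other nonlinearly parametrized submodels.

### 3.3 Tractable Optimization

Although $\Phi_M$ need not be convex, a few natural gradient steps suffice from any model of constant accuracy. Each step solves one concave problem in $N$ variables. For Jensen–Shannon, that problem is a logistic regression.

> **Algorithm 1: Polynomial $f$-EBM**
>
> **Input:** a distribution $M$ and a parameter $\theta^{(0)}\in\Theta$. For $t=0,1,\dots$:
>
> 1. Let $u$ maximize $V(\theta^{(t)},\cdot)$ over $\mathcal H$.
> 2. Set $G=-\mathrm{Cov}_{Q_{\theta^{(t)}}}(B(u),\phi)$.
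> 3. Let $\theta^{(t+1)}$ minimize $\langle G,\theta\rangle+\frac12(\theta-\theta^{(t)})^\top\Sigma_{\theta^{(t)}}(\theta-\theta^{(t)})$ over the closure of $\Theta$.

**Theorem 4.** *In the setting of Theorem 3(a), the following holds with probability at least $0.99$. If $\Phi_M(\theta^{(0)})\le c_0$ or $h^2(P,Q_{\theta^{(0)}})\le c_0$, then all iterates lie in $\Theta$, and $\theta^{(t)}$ satisfies (1) for every $t\ge C\log\log(1/\epsilon)$.*

*Proof.* See Appendix D. ∎

## 4. Theoretical Analysis of Optimality

We now show that the exponent in (1) cannot be improved, either by a finer analysis or by a better choice of $\mathcal H$. Consider the Gaussian location model $Q_\theta=\mathcal N(\theta,I_d)$, with $\Theta=\mathbb R^d$ and $\phi(x)=x$. Put $e(0)=0$, and $e(k)=2-1/k$ for even $k\ge2$.

**Theorem 5.** *Fix a target generator $f$, a training generator $g$, a constant $K$ and an even integer $k\ge0$. For every $0<\epsilon\le c$, there is $\delta>0$, independent of $d$, with the following property. Let $\mathcal H$ satisfy Assumption 1, and suppose that either*

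- *$\mathcal H\subseteq\mathcal P_{k+1}$, or*
- *$N\le\delta\,d^{k+2}$.*

*Then there is an $\epsilon$-close $P$ such that $\Phi_P$ attains its minimum and every minimizer satisfies $\mathcal R_f(\hat\theta)\ge c\,\epsilon^{e(k)}$.*

*Proof.* See Appendix E. ∎

The first case holds even for $d=1$. It shows that degree $k+1$ is no better than degree $k$. The second case shows that improving on degree $k$ takes order $d^{k+2}$ basis functions, as many as $\mathcal P_{k+2}$ has.

Let $\mathcal E(d,N,\epsilon)$ be the infimum, over variational classes of dimension at most $N$ that satisfy Assumption 1, of the worst excess of a minimizer of $\Phi_P$ over all $\epsilon$-close $P$.

**Corollary 1.** *Fix $b>1$ and $K\ge3^{b/2}$, and let $k=2\lfloor b/2\rfloor$. For every $0<\epsilon\le c$ and all sufficiently large $d$,*
$$c\,\epsilon^{e(k)}\le\mathcal E(d,d^{\,b},\epsilon)\le C\epsilon^{e(k)} .$$

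*Proof.* Since $b<k+2$, Theorem 5 gives the lower bound. For $k\ge2$, apply Theorem 3 to $\mathcal P_k$. This class has dimension at most $d^k$ for large $d$, and it satisfies Assumption 1 with constant $3^{k/2}$ (Section 6.1). For $k=0$, use $\mathcal P_1$ and the boundedness of $D_f$. ∎

## 5. Related Work

Variational $f$-divergence minimization goes back to Nguyen et al. (2010) and Nowozin et al. (2016). When $\mathcal H$ is linear and contains the energies, the $f$-EBM objective coincides with the logit $f$-GAN objective of Tan et al. (2019). Biau et al. (2020) bound the excess Jensen–Shannon divergence by the error in approximating the optimal discriminator. Our bounds need no such approximation. For general models, $\rho$-estimators attain the best Hellinger distance up to a constant factor (Baraud et al., 2017), and in total variation a factor larger than one is unavoidable (Bousquet et al., 2019).

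The closest work concerns adversarial estimation under Huber contamination. Gao et al. (2019) obtain minimax rates with neural discriminators, whose inner problem is not concave. Wang and Tan (2021) keep concavity by using linear spline classes. For Gaussians in $\mathbb R^m$, their logit $f$-GAN bounds have contamination error $\sqrt\epsilon$, and their Euclidean bounds require $\epsilon\lesssim1/m$. Corollary 2 below gives $\epsilon^{1-1/(2k)}$ without that restriction, at a larger sample size.

The idea that a higher moment certifies a mean comes from algorithmic robust statistics (Diakonikolas et al., 2016; Hopkins and Li, 2018; Kothari et al., 2018). It was applied to exponential families by Diakonikolas et al. (2021). Those works design filters or semidefinite programs to recover an uncontaminated parameter. We show that the unmodified $f$-EBM objective produces such a certificate, and we use it to bound the excess divergence.

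Our lower bound borrows the hidden-direction construction and the polynomial moment correction of Diakonikolas et al. (2017). The dimension count is of the kind used against linear approximation by Barron (1993). Ghorbani et al. (2021) prove a related staircase for random feature regression, with a step at every integer degree.

## 6. Examples

### 6.1 Quadratic and Convex Polynomial Energies

Under any Gaussian measure, a polynomial of degree at most $j$ satisfies $\|u\|_4\le3^{j/2}\|u\|_2$ (Janson, 1997). Hence Theorems 3 and 4 apply to Gaussians on $\mathbb R^m$ with unknown mean and covariance, with $\mathcal H=\mathcal P_k$ and $K=3^k$. The constants depend on neither the dimension nor the condition number. In the setting of Theorem 1, Jensen–Shannon training with a quartic polynomial in $x$ has Hellinger excess $O(\epsilon^{3/2})$, while Hellinger training has constant worst-case excess at every degree.

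Under any log-concave measure, polynomials of degree at most $j$ satisfy $\|u\|_4\le C_j\|u\|_2$, with $C_j$ independent of the dimension (Carbery and Wright, 2001). The theorems therefore also cover all convex polynomial energies of a fixed degree on a convex body, where $Z_\theta$ generally has no closed form.

### 6.2 Contaminated Data

**Corollary 2.** *In the setting of Theorem 3(a), let $P=(1-\epsilon/2)Q_{\theta^\circ}+(\epsilon/2)W$, where $\theta^\circ\in\Theta$ and $W$ is an arbitrary distribution. With probability at least $0.99$,*
$$h(Q_{\hat\theta},Q_{\theta^\circ})\le C\big(\epsilon^{1-1/(2k)}+\sqrt{d/n}\big).$$

*Proof.* See Appendix C.3. ∎

## 7. Discussion and Future Work

The variational function in $f$-EBM does not have to model the data. Products of pairs of features already give the best divergence to first order. Each further even degree improves the second-order term, at the smallest possible order of dimension.

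Several questions remain. Theorem 2 applies to deep energies, but we do not know how large $K$ is for the tangent features of practical networks. Theorem 4 uses a warm start, exact inner maximization and exact model expectations. We have not optimized the requirement $n\ge N^2/\epsilon$, and we do not claim that Theorem 3(b) is sharp. Finally, Theorem 5 concerns linear classes that satisfy Assumption 1. A variational function that learns its features may need fewer parameters, at the price of a nonconcave inner problem.

## A. Proof of Theorem 1

Here $A(t)=(1-e^{-(1-\alpha)t})/(1-\alpha)$ is bounded above, and $B(t)=(e^{\alpha t}-1)/\alpha$ is bounded below. If $u$ has degree at least three in $x$, then $u$ or $-u$ grows at least cubically as $x\to\infty$. Thus $Q_\theta B(u)=\infty$ or $PA(u)=-\infty$, and $V(\theta,u)=-\infty$. Only quadratic $u$ matter.

If $Q_\theta$ has the mean and variance of $P$, then $V(\theta,u)\le Pu-Q_\theta u=0$ for quadratic $u$, so $\Phi_P(\theta)=0$. Otherwise, some quadratic $u$ has $Pu-Q_\theta u>0$. This number is the derivative of $V(\theta,tu)$ at $t=0$, so $\Phi_P(\theta)>0$.

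Finally, for $\epsilon<2$ take $P=(1-\frac\epsilon2)\mathcal N(0,1)+\frac\epsilon2\mathcal N(R,1)$, which is $\epsilon$-close. As $R\to\infty$, the fitted variance diverges, while $P$ stays concentrated on two intervals of bounded length. Hence $h^2(P,Q_{\hat\theta})\to2$. ∎

## B. Proof of Theorem 2

### B.1 Notation and Setup

Write $Q_0$ for the distribution $Q$ in the theorem, and $\|\cdot\|$ for the norm of $L^2(Q_0)$. After an affine change of features, $Q_0\phi=0$ and $\mathrm{Cov}_{Q_0}(\phi)=I$. The letter $y$ denotes $\langle v,\phi\rangle$ for a unit vector $v$. Set
$$\kappa(t)=\min(t^2,|t|),\qquad a(t)=t-A(t),\qquad\chi(t)=A'(t)\mathbf 1\{t\ge-1\}.$$
Also set $\alpha=B''(0)$ and $\bar A=\sup A$. Since $A'=e^{-t}B'$, we have $\bar A<\infty$ and $A''(0)=\alpha-1$.

The function $A'$ decreases and $e^tA'$ is nondecreasing. Hence $A'(t)\le e^{|t|}$, $a''\le A'$, and $A+A'$ is nondecreasing. Combining these facts with convexity, Taylor's theorem at zero, and the boundedness of $\chi$ and $B'$ gives
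$$c\kappa(t)\le a(t)\le t^2e^{|t|},\qquad0\le B(t)-t\le C\kappa(t),\tag{2}$$
$$A'(t)\le1-A(t)\ \ (t\le0),\qquad A'\le1+\bar A-A,\qquad A'(t-R)\le e^RA'(t)\ \ (R\ge0),\tag{3}$$
$$|\chi(t)-1-(\alpha-1)t|+|B'(t)-1-\alpha t|\le C\kappa(t).\tag{4}$$

**Lemma 1.** *We have $\|y^k\|\le C$, and $Q_0|u|\ge K^{-2}\|u\|$ for $u\in\mathcal H$. If a measure $\Gamma$ and a function $z$ satisfy $\Gamma y^{2k}\le C$ and $\Gamma z^2\le Cs^2$, then*
$$\Gamma[\,|y|\kappa(z)]\le Cs^{2-1/k}.\tag{5}$$

*Proof.* Assumption 1 for $y^j$ gives $\|y\|_{4j}\le K^{1/j}\|y\|_{2j}$. Multiplying over the powers of two $j\le k$ gives $\|y\|_{2k}\le K^2$. The second claim follows from $\|u\|_2^2\le\|u\|_1^{2/3}\|u\|_4^{4/3}$. For (5), apply Hölder's inequality and $\kappa(t)^{2k/(2k-1)}\le t^2$. ∎

### B.2 Decomposition of the Data

Let $P_0=\min(r,4)\,Q_0$.

**Lemma 2.** *Let $\eta=C_1\sqrt\epsilon$ for a large enough $C_1=C_1(K)$. With probability at least $0.99$, we can write $M=M_0+M_1$ with nonnegative measures such that, for all $u,w\in\mathcal H$,*
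$$M_1(\mathcal X)\le\eta^2,\qquad|(M_0-Q_0)(uw)|\le\eta\|u\|\|w\|,\qquad M_0|u|\ge(K^{-2}-\eta)\|u\|,$$
*and $|M_0\phi-P_0\phi|\le C\sqrt{d/n}$. In particular, $|M_0\phi|\le\eta$.*

*Proof.* We have $(r-4)_+\le3(\sqrt r-1)^2$ and $|\min(r,4)-1|\le3|\sqrt r-1|$. Therefore $(P-P_0)(\mathcal X)\le3\epsilon$, and $|(P_0-Q_0)z|\le3\sqrt\epsilon\|z\|$ for every $z\in L^2(Q_0)$. Taking $z=uw$ and $z=|u|$ proves the lemma for $M=P$, with $M_0=P_0$.

For a sample, keep each point $X_i$ independently with probability $\frac{dP_0}{dP}(X_i)$. Let $M_0$ put mass $1/n$ on each kept point, so that $\mathbb EM_0=P_0\le4Q_0$. For an orthonormal basis $e_1,\dots,e_N$ of $\mathcal H$,
$$\mathbb EM_1(\mathcal X)\le3\epsilon,\qquad\mathbb E\sum_{i,j}\big((M_0-P_0)(e_ie_j)\big)^2\le\frac{4K^4N^2}n,\qquad\mathbb E|M_0\phi-P_0\phi|^2\le\frac{4d}n .$$
Symmetrization and the contraction inequality for the $1$-Lipschitz map $|\cdot|$ (Ledoux and Talagrand, 1991) give
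$$\mathbb E\sup_{\|u\|\le1}(P_0-M_0)|u|\le2\Big(\frac1n\sum_iP_0e_i^2\Big)^{1/2}\le4\sqrt{N/n}.$$
Markov's inequality and $n\ge N^2/\epsilon$ finish the proof. ∎

In the rest of Appendices B–D, we work on this event. It does not depend on $f$.

### B.3 The Optimal Variational Function

**Lemma 3.** *Let $s\ge\eta$ be sufficiently small. Let $Q$ be a probability measure with $|(Q-Q_0)(uw)|\le s\|u\|\|w\|$ for all $u,w\in\mathcal H$. Then $V(u)=MA(u)-QB(u)$ has a unique maximizer $u\in\mathcal H$. It satisfies $\|u\|\le Cs$, $V(u)\le Cs^2$ and*
$$\big|\mathrm{Cov}_Q(B(u),\phi)-(M_0\phi-Q\phi)\big|\le Cs^{2-1/k}.$$

*Proof.* For $u,w\in\mathcal H$,
$$|(M_0-Q)(uw)|\le2s\|u\|\|w\|,\qquad M_0u^2\le2\|u\|^2,\qquad Qu^2\le2\|u\|^2.\tag{6}$$
In particular, $M_0y^{2k}\le C$ and $Qy^{2k}\le C$.

*Step 1: the maximizer is small.* Since $B(t)\ge t$,
$$V(u)+M_0a(u)+M_1[\bar A-A(u)]\le(M_0-Q)u+\bar A\eta^2\le2s\|u\|+Cs^2.$$
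The function $\kappa$ is within constant factors of the convex function $\sqrt{1+t^2}-1$. So (2), Jensen's inequality and Lemma 2 give $M_0a(u)\ge c\kappa(\|u\|)$. For small $s$, it follows that $V(u)\ge0$ implies
$$\|u\|\le Cs,\qquad V(u)+M_0a(u)+M_1[\bar A-A(u)]\le Cs^2.\tag{7}$$
We have $V(0)=0$, and $V$ is upper semicontinuous by Fatou's lemma. Hence a maximizer exists. It is unique because $A$ is strictly concave and $M_0w^2>0$ for $w\ne0$. From now on, $u$ is this maximizer.

*Step 2: the optimality condition.* Let $w\in\mathcal H$ satisfy $w\ge-R$, where $R\ge0$. For $0<t\le1$, (3) gives
$$\frac{A(u+tw)-A(u)}t\ge-Re^RA'(u).$$
The right side is $M$-integrable by (3) and (7). Apply Fatou's lemma to the $M$ term and dominated convergence to the $Q$ term of $(V(u+tw)-V(u))/t\le0$. This yields
$$M[A'(u)w]\le Q[B'(u)w].\tag{8}$$

*Step 3: outliers carry little weight.* The measure $W=A'(u)M-\chi(u)M_0$ is nonnegative. On $\{u<-1\}$, (3) gives $A'(u)\le1-u+a(u)\le2u^2+a(u)$. By (3), (6) and (7),
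$$W(\mathcal X)\le M_0[2u^2+a(u)]+M_1[1+\bar A-A(u)]\le Cs^2.$$
Define the linear functional
$$\Delta(w)=M_0[\chi(u)w]-Q[B'(u)w].$$
By (8), $\Delta(w)\le-Ww\le CRs^2$ whenever $w\ge-R$. By (4), (6) and (7), we also have $|\Delta(w)|\le Cs\|w\|$ for every $w\in\mathcal H$.

*Step 4: degree $k$ controls degree one.* Since $k$ is even, both polynomials $\pm y+R^{1-k}y^k$ are at least $-R$. Taking $R=s^{-1/k}$ gives
$$|\Delta(y)|\le CRs^2+R^{1-k}|\Delta(y^k)|\le C(Rs^2+R^{1-k}s)\le Cs^{2-1/k}.\tag{9}$$

*Step 5: the gradient.* By (4) and (5),
$$\Delta(y)=M_0y-Qy+(\alpha-1)M_0(uy)-\alpha Q(uy)+O(s^{2-1/k}).$$
By (6), $M_0(uy)=Q(uy)+O(s^2)$. With (9), this gives
$$Q(uy)=M_0y-Qy+O(s^{2-1/k}).$$
Finally, (2) and (5) give $Q[B(u)y]=Q(uy)+O(s^{2-1/k})$, while $|QB(u)|\,|Qy|\le Cs^2$. All bounds are uniform in the unit vector $v$. ∎

### B.4 Completion of the Proof

Put $z=|\sqrt r-1|$. Definition 1, the identity $\beta'(r)=rf''(r)$ and Taylor's theorem at $r=1$ give
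$$|\beta(r)|+|r^2f''(r)-1|\le Cz,\qquad|\beta(r)-\min(r,4)+1|\le C\kappa(z),\tag{10}$$
where $r^2f''(r)$ is read as $0$ at $r=0$. Since $Q_0z^2\le\epsilon$ and $Q_0\phi=0$, inequality (5) yields
$$\big|\mathrm{Cov}_{Q_0}(\beta(r),\phi)-P_0\phi\big|\le C\eta^{2-1/k}.\tag{11}$$
Combine this with Lemma 3 for $Q=Q_0$ and $s=\eta$, and with $|M_0\phi-P_0\phi|\le C\sqrt{d/n}$. ∎

## C. Proof of Theorem 3

Choose $\theta^\circ$ with $h^2(P,Q_{\theta^\circ})\le\epsilon$, taking $\theta^\circ\in\Theta'$ for part (b). By an affine reparametrization, we may assume that $\theta^\circ=0$, that the base measure is $Q_0$, and that the normalization of Appendix B holds. Write $D(\theta)=D_f(P\|Q_\theta)$. Since $D$ is bounded, we may assume that $\epsilon$ is below any threshold depending on $f$, by enlarging $C$.

### C.1 Geometry of the Model

The next lemma uses the standard self-concordance argument (Nesterov and Nemirovskii, 1994).

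**Lemma 4.** *(a) The set $\{\theta\in\Theta:|\theta|\le K^{-3}\}$ is compact. On this set, for $u,w\in\mathcal H$,*
$$h(Q_\theta,Q_0)\le|\theta|,\qquad|(Q_\theta-Q_0)(uw)|\le C|\theta|\|u\|\|w\|,$$
$$\|\Sigma_\theta-I\|_{\rm op}\le C|\theta|,\qquad|Q_\theta\phi-\theta|\le C|\theta|^2 .$$

*(b) For any nonzero $\theta\in\Theta$, let $y=\langle\theta/|\theta|,\phi\rangle$, $\mu=Q_\theta y$ and $\rho=\mu/(1+\mu)$. Then*
$$\rho\ge c\min(|\theta|,1),\qquad Q_\theta y^2\le C(1+\mu)^2,\qquad h(Q_\theta,Q_0)\ge c\rho.$$

*Proof.* Let $v=\theta/|\theta|$. For $0\le t\le|\theta|$, let $\mu(t)$ and $\sigma(t)^2$ be the mean and variance of $y$ under $Q_{tv}$. Then $\mu'=\sigma^2$, and $(\sigma^2)'$ is the third central moment. Assumption 1 gives $|\sigma'|\le K^3\sigma^2/2$. Since $\sigma(0)=1$, we obtain
$$\tfrac23\le\sigma(t)\le2\ \text{ for }t\le K^{-3},\qquad\sigma(t)\le1+K^3\mu(t)/2\ \text{ for all }t.$$
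These prove the first two claims of (b). The third follows from the Cauchy–Schwarz bound
$$\mu=(Q_\theta-Q_0)y\le h(Q_\theta,Q_0)\sqrt{2Q_\theta y^2+2}.$$

For (a), we have $\|\partial_t\sqrt{q_{tv}}\|=\sigma/2\le1$, which bounds $h$. By Cauchy–Schwarz, $|\partial_tQ_{tv}u^2|\le2K^2Q_{tv}u^2$. Grönwall's inequality and polarization give the second bound. The third follows from the second, and integrating it gives the fourth. Finally, $\log Z_\theta=\int_0^{|\theta|}\mu(t)\,dt$ is bounded on the set. By Fatou's lemma, its limit points lie in $\Omega$, and hence in $\Theta$. ∎

### C.2 The Divergence and Its Variational Bound

**Lemma 5.** *For $\theta\in\Theta$ with $s=\eta+|\theta|$ sufficiently small,*
$$\|\nabla^2D(\theta)-I\|_{\rm op}\le Cs,\qquad|\nabla D(\theta)-(\theta-P_0\phi)|\le Cs^{2-1/k}.$$

*Proof.* Let $r_\theta=r/q_\theta$, $\bar y=y-Q_\theta y$ and $\sigma^2=Q_\theta\bar y^2$. The singular part of $P$ contributes a constant to $D$. For every $\theta\in\Theta$, differentiation gives
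$$\partial_vD=-Q_\theta[\beta(r_\theta)\bar y],\qquad\partial_v^2D=Q_\theta[r_\theta^2f''(r_\theta)\bar y^2]-Q_\theta[\beta(r_\theta)(\bar y^2-\sigma^2)].$$
Locally in $\theta$, the integrands are bounded by a multiple of $r+q_\theta(1+|\phi|^4)$. Since $\Omega$ is open, the differentiation is justified. By (10), Cauchy–Schwarz and Assumption 1,
$$|\partial_vD|\le C\sigma\,h(P,Q_\theta),\qquad|\partial_v^2D-\sigma^2|\le C\sigma^2h(P,Q_\theta).\tag{12}$$
Lemma 4(a) now gives the Hessian bound. Integrating it from $0$ and using (11) gives the gradient bound. ∎

**Lemma 6.** *(a) For every $\theta\in\Theta$, $\Phi_M(\theta)\ge c\min(|\theta|^2,1)-C\eta^2$.*

*(b) Let $\theta\in\Theta$ have $s=\eta+|\theta|$ sufficiently small. Then $V(\theta,\cdot)$ has a unique maximizer $u_\theta$, and $\Phi_M(\theta)\le Cs^2$. Along segments of $\Theta$, the function $\Phi_M$ is differentiable at $\theta$ with gradient $G(\theta)=-\mathrm{Cov}_{Q_\theta}(B(u_\theta),\phi)$, and*
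$$|G(\theta)-(\theta-M_0\phi)|\le Cs^{2-1/k}.\tag{13}$$

*Proof.* (a) The case $\theta=0$ is clear. Otherwise, use the notation of Lemma 4(b). Let $z=y/(1+\mu)$ and $u=-tz+t^2z^2$ with $t\ge0$. Then $u\in\mathcal P_2$ and $u\ge-1/4$. For all real $x$,
$$A(-x+x^2)\ge-x-Cx^2,\qquad B(-x+x^2)\le-x+Cx^2 .$$
For $|x|\le1$, this follows from (2). For $|x|\ge1$, it follows from $-x+x^2\ge0$ and the Lipschitz property of $B$. We also have $|M_0z|\le\eta$, $M_0z^2\le2$, $Q_\theta z=\rho$ and $Q_\theta z^2\le C$. Therefore
$$V(\theta,u)\ge t\rho-t\eta-Ct^2+A(-\tfrac14)\eta^2\ge t\rho-C't^2-C'\eta^2 .$$
Maximizing over $t$ proves (a).

(b) All claims except differentiability follow from Lemmas 3 and 4(a). Let $\theta'\to\theta$ along a segment of $\Theta$. The maximizers $u_{\theta'}$ are bounded. By upper semicontinuity and $V(\theta',u_{\theta'})\ge V(\theta',u_\theta)$, each of their limit points maximizes $V(\theta,\cdot)$. Hence $u_{\theta'}\to u_\theta$. Moreover,
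$$-(Q_{\theta'}-Q_\theta)B(u_\theta)\le\Phi_M(\theta')-\Phi_M(\theta)\le-(Q_{\theta'}-Q_\theta)B(u_{\theta'}).$$
The derivative $\nabla_\theta Q_\theta B(u)=\mathrm{Cov}_{Q_\theta}(B(u),\phi)$ is jointly continuous in $\theta$ and $u$, so the claim follows. ∎

### C.3 From Gradients to Excess Divergence

Put $\zeta=C(\eta^{2-1/k}+\sqrt{d/n})$. If $D(\theta)\le D(0)$, then $h(Q_\theta,Q_0)\le C\sqrt\epsilon$, and Lemma 4(b) gives $|\theta|\le C\eta$. It therefore suffices to compete with parameters in this ball.

**Lemma 7.** *Suppose that $\hat\theta\in\Theta$ and $\tilde G\in\mathbb R^d$ satisfy*
$$|\hat\theta|\le C\eta,\qquad|\tilde G-(\hat\theta-M_0\phi)|\le C\eta^{2-1/k},\qquad\langle\tilde G,\theta-\hat\theta\rangle\ge0\ \text{ for all }\theta\in\Theta.$$
*Then (1) holds.*

*Proof.* By Lemmas 2 and 5, $|\nabla D(\hat\theta)-\tilde G|\le\zeta$, and $\nabla^2D\succeq I/2$ on $\Theta\cap\{|\theta|\le C\eta\}$. For $\theta$ in this set,
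$$D(\theta)-D(\hat\theta)\ge-\zeta|\theta-\hat\theta|+\tfrac14|\theta-\hat\theta|^2\ge-\zeta^2 .$$
Finally, $\zeta^2\le C(\epsilon^{2-1/k}+d/n)$. ∎

*Proof of Theorem 3(a).* By Lemma 6, $\Phi_M(\theta)\le\Phi_M(0)$ implies $|\theta|\le C\eta$. The function $\Phi_M$ is lower semicontinuous, being a supremum of continuous functions. By Lemma 4(a), it attains its minimum. By Lemma 6(b), any minimizer satisfies the hypotheses of Lemma 7 with $\tilde G=G(\hat\theta)$. ∎

*Proof of Theorem 3(b).* As before, a minimizer $\hat\theta$ on $\Theta'$ has $|\hat\theta|\le C\eta$. By Lemmas 5 and 6, $D-\Phi_M$ is $\zeta$-Lipschitz on the convex set $\Theta\cap\{|\theta|\le C\eta\}$. For a competitor $\theta\in\Theta'$ in this set,
$$D(\hat\theta)-D(\theta)\le\Phi_M(\hat\theta)-\Phi_M(\theta)+C\eta\zeta\le C\eta\zeta.\qquad∎$$

*Proof of Corollary 2.* We have $h^2(P,Q_{\theta^\circ})\le\epsilon$, so we may center at $\theta^\circ$. The function $w=\min(r,4)-1+\epsilon/2$ takes values in $[0,4]$ and satisfies $Q_0w\le\epsilon$. Hölder's inequality gives $|P_0y|=|Q_0(wy)|\le C\epsilon^{1-1/(2k)}$. From $\langle G(\hat\theta),\hat\theta\rangle\le0$ and (13), we get $|\hat\theta|\le|M_0\phi|+C\eta^{2-1/k}$. Lemmas 2 and 4(a) complete the proof. ∎

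## D. Proof of Theorem 4

Algorithm 1 is invariant under affine reparametrization, so we keep the normalization of Appendix C. Let $s_t=\eta+|\theta^{(t)}|$. By Lemma 6(a) or Lemma 4(b), $s_0\le C\sqrt{c_0}$.

Suppose that $\theta^{(t)}\in\Theta$ and that $s_t$ is small. Put
$$\tilde G=G(\theta^{(t)})+\Sigma_{\theta^{(t)}}(\theta^{(t+1)}-\theta^{(t)}).$$
Step 3 of the algorithm gives $\langle\tilde G,\theta-\theta^{(t+1)}\rangle\ge0$ for all $\theta\in\Theta$. By (13) and Lemma 4(a),
$$|\tilde G-(\theta^{(t+1)}-M_0\phi)|\le Cs_t^{2-1/k}+Cs_t|\theta^{(t+1)}|.\tag{14}$$
Taking $\theta=0$ and absorbing the last term gives $|\theta^{(t+1)}|\le2\eta+C_2s_t^{3/2}$ for a constant $C_2$. Hence
$$s_{t+1}\le\max\big(6\eta,\ 2C_2s_t^{3/2}\big).$$
For small $c_0$, induction shows that every $s_t$ is small and, by the compactness in Lemma 4(a), that every iterate lies in $\Theta$. It also gives
$$4C_2^2s_t\le\max\big(24C_2^2\eta,\ 2^{-(3/2)^t}\big).$$
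Thus $s_t\le6\eta$ once $t\ge C\log\log(1/\epsilon)$. For such $t$, inequality (14) and Lemma 7 show that $\theta^{(t+1)}$ satisfies (1). ∎

## E. Proof of Theorem 5

Let $\gamma$ be the standard Gaussian measure, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. In the location model, (12) shows that $D$ is $C$-Lipschitz and has Hessian bounded by $C$, for every data distribution.

### E.1 A Univariate Construction

**Lemma 8.** *For small $\epsilon$, there is a probability density $L$ with respect to $\gamma$ on $\mathbb R$ such that:*

1. *$L\gamma$ is $\epsilon$-close to the location model, and $\mathcal R_f(0)\ge c\epsilon^{e(k)}$;*
2. *$L\gamma$ and $\gamma$ have the same moments of order at most $k+1$;*
3. *$\|1/L\|\le C$, and $L\gamma$ is dominated by a finite positive combination of unit-variance Gaussians.*

*Proof.* Let $\tau=c\epsilon$ for a small $c$. For $k=0$, take
$$L\gamma=(1-\tau)\mathcal N(1,1)+\tau\mathcal N(1-1/\tau,1).$$
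It has mean zero, $D(1)\le C\tau$, $D(0)\ge c$ and $1/L(x)\le2e^{1/2-x}$. All three properties follow.

For $k\ge2$, let $R=\tau^{-1/(2k)}$ and
$$W=\tau\,\mathcal N(R,1)+\tau R^{-k-1}\mathcal N(-R^2,1),\qquad w=dW/d\gamma .$$
For the monic Hermite polynomials $\mathrm{He}_j$,
$$m_j:=\int\mathrm{He}_j\,dW=\tau R^j+\tau R^{-k-1}(-R^2)^j .$$
Hence $m_{k+1}=0$, $|m_j|\le2\sqrt\tau$ for $j\le k$, and $m_1\ge\tau R/2$.

The Gram matrix of $\mathrm{He}_0,\dots,\mathrm{He}_{k+1}$ under $\gamma$ restricted to $[-1,1]$ is invertible. So there is a function $\pi$, polynomial on $[-1,1]$ and zero elsewhere, with
$$\gamma(\pi\,\mathrm{He}_j)=m_j\quad(0\le j\le k+1),\qquad\|\pi\|_\infty\le C\sqrt\tau.$$
Set $L=1-\pi+w$. Then $L\ge1/2$, and properties 2 and 3 hold. Since $|\sqrt L-1|\le|\pi|+\sqrt w$, we have $h^2(L\gamma,\gamma)\le C\tau\le\epsilon$.

For $r\ge1/2$, we have $0\le\beta'(r)\le C/\sqrt r$. Thus $|\beta(L)-\beta(1-\pi)|\le C\sqrt w$, and
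$$|\beta(L)+\pi|\le C\tau+C\sqrt w .$$
A Gaussian integral gives
$$\gamma(|x|\sqrt w)\le C\sqrt\tau\,\big(Re^{-R^2/8}+R^2e^{-R^4/8}\big)\le C\tau.$$
Therefore, for small $\tau$,
$$D'(0)=-\gamma[\beta(L)x]=m_1+O(\tau)\ge\tau R/4 .$$
Since $D''\le C$, it follows that $\mathcal R_f(0)\ge c\,(\tau R)^2=c\,\tau^{2-1/k}$. ∎

### E.2 Hiding the Construction from the Variational Class

For a unit vector $v\in\mathbb R^d$, let $L_v(x)=L(\langle v,x\rangle)$, $P_v=L_v\gamma$ and $\ell_v=L_v-1$. Divergences from $P_v$ to $\mathcal N(tv,I_d)$ equal their univariate counterparts. Hence $P_v$ is $\epsilon$-close and has $\mathcal R_f(0)\ge c\epsilon^{e(k)}$. Below, $c_\epsilon$ and $C_\epsilon$ may also depend on $\epsilon$, but not on $d$.

*Step 1: choosing the direction.* Let $\Pi$ be the orthogonal projection onto $\mathcal H$ in $L^2(\gamma)$. The Hermite expansion of $L-1$ starts at degree $k+2$. So $\Pi\ell_v=0$ if $\mathcal H\subseteq\mathcal P_{k+1}$, and in general
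$$|\langle\ell_v,\ell_{v'}\rangle|\le\|L-1\|^2\,|\langle v,v'\rangle|^{k+2}.$$
Take $v,v'$ independent and uniform on the sphere, and let $T=\mathbb E[\ell_v\otimes\ell_v]$. Since $\mathbb E\langle v,v'\rangle^{2k+4}\le(2k+3)!!\,d^{-k-2}$,
$$\mathbb E\|\Pi\ell_v\|^2=\mathrm{tr}(\Pi T)\le\sqrt N\,\|T\|_{\rm HS}=\sqrt{N\,\mathbb E\langle\ell_v,\ell_{v'}\rangle^2}\le C_\epsilon\sqrt{N/d^{k+2}} .$$
In either case of the theorem, we can therefore fix $v$ such that $\lambda:=\|\Pi\ell_v\|$ satisfies $\lambda^2\le C_\epsilon\sqrt\delta$. Let $P=P_v$.

*Step 2: the objective is small at zero.* By Cauchy–Schwarz, Assumption 1 and property 3, every nonzero $u\in\mathcal H$ satisfies
$$P|u|\ge\frac{(\gamma|u|)^2}{\gamma(|u|/L_v)}\ge c\|u\|.$$
As in Lemma 3, this gives $Pa(u)\ge c\kappa(\|u\|)$. Hence
$$V(0,u)\le\langle\ell_v,u\rangle-Pa(u)\le\lambda\|u\|-c\kappa(\|u\|).$$
For small $\delta$, it follows that $\Phi_P(0)\le C\lambda^2$.

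*Step 3: the objective is large away from zero.* For $\theta\ne0$, let $y=\langle\theta/|\theta|,x\rangle$, $\rho=\min(|\theta|,1)$ and $0\le t\le1$. We have $Py=0$ and, by property 3, $P[y^2e^{|y|}]\le C_\epsilon$. So (2) gives $PA(-ty)\ge-C_\epsilon t^2$. Since $B$ is increasing, a standard normal variable $\xi$ satisfies
$$Q_\theta B(-ty)\le\mathbb EB(-t(\rho+\xi))\le-t\rho+Ct^2 .$$
The function $-ty$ lies in $\mathcal H$. Optimizing over $t$ gives $\Phi_P(\theta)\ge c_\epsilon\rho^2$.

*Step 4: conclusion.* For small $\delta$, Steps 2 and 3 and lower semicontinuity show that $\Phi_P$ attains its minimum, and that every minimizer has $|\hat\theta|\le C_\epsilon\lambda$. Since $D$ is $C$-Lipschitz,
$$\mathcal R_f(\hat\theta)\ge\mathcal R_f(0)-C_\epsilon\lambda\ge c\,\epsilon^{e(k)}-C_\epsilon\delta^{1/4}.$$
Choose $\delta$ so that the last term is at most half of the first. ∎
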